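# How Far and How Often a Multi-Link Search Must Backtrack

Claude

*Autonomous unpublished manuscript*

## Abstract

A *pseudo independent* (PI) model hides dependence from a search that adds one link at a time. The algorithm ML of Hu and Xiang adds up to $k$ links at a time, all within one clique of a chordal graph, and backtracks to single links after each successful multi-link search. Its authors conjectured that none of its search steps can be deleted. We determine how much of ML is needed, for $N$ variables and fixed $k\ge2$. Consider schedules of ML's $j$-link-only searches that, like ML, halt only when no such addition passes the score threshold. In the worst case, the $j$-link-only search needs at most one call if $j<k/2$, $N-O(\log N)$ calls if $j=k/2$ or $k=2$, and $\Theta(N^2)$ calls otherwise. We also show that all but $O(N^{k+2})$ of the $O(N^{2k+2})$ steps of ML can be deleted without changing its output. This exponent is optimal among searches that see the model only through such steps and add only links that pass a test. The lower bounds use PI models whose cliques and state spaces grow with $N$.

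## 1 INTRODUCTION

In a PI model, variables that are collectively dependent look independent in small groups. Single link search cannot learn such models [9], which led to a search that looks ahead by one link, then by two, and so on [10]. Hu and Xiang [3] observed that this is not enough when PI submodels are recursively embedded. Once the inner submodels are learned, an outer one may lack fewer links than the search is currently adding. Their algorithm ML therefore returns to single links whenever a multi-link search succeeds. They bounded its cost by $O(N^{2k+2})$ steps, and conjectured that no step can be removed without a loss of learning capability.

Later work enlarged the class of PI models known to be learnable by multi-link search [7] and made the evaluation of each candidate local [8]. For single links, it is known that few candidates need a new score after each addition [1, 5]. To our knowledge, it has remained open how much backtracking, and how many steps, a multi-link search needs.

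In this paper, we answer both questions. The amount of backtracking changes abruptly at half the maximum lookahead, as Table 1 shows. One schedule attains all the upper bounds. It keeps the halting guarantee of ML, although it may return a different graph. The lower bounds hold even for a schedule that knows the model in advance.

Table 1: Worst-case number of calls of the $j$-link-only search, for fixed $k$, in schedules with the halting guarantee of ML.

| level $j$ | sufficient | necessary |
|---|---|---|
| $j<k/2$ | $1$ | |
| $j=k/2$, or $j=k=2$ | $N$ | $N-O(\log N)$ |
| $j>k/2$ and $k\ge3$ | $N^2/k+N$ | $N^2/(4k)-O(N)$ |

For individual steps, we show that $O(N^{k+2})$ of them reproduce ML exactly, which refutes the conjecture. We also show that no search built from such steps can match ML with a smaller exponent.

Section 2 fixes the terminology. Section 3 presents the schedule and Section 4 analyzes it. Section 5 constructs the models that force backtracking. Section 6 counts search steps.

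## 2 BACKGROUND

Let $V$ be a set of $N$ discrete variables. We fix $k\ge2$, and constants in asymptotic notation may depend on it. A *clique* is any set of pairwise adjacent vertices. We write $\Gamma[v]$ for $v$ together with its neighbors. Standard facts on chordal graphs and I-maps can be found in [4].

Following [3], an *embedded PI submodel* is a collectively dependent proper subset of $V$, of size at least three, that splits into two or more generally dependent parts. The partition must extend to $V$ so that any two variables in different parts are marginally independent. Links between the parts of the submodel are *colored*. Here a set is *generally dependent* if it does not split into two independent subsets. It is *collectively dependent* if any two of its members are dependent given the others.

The entropy $H(G)$ of a chordal graph $G$ is the sum of the marginal entropies, in bits, of the maximal cliques in a junction tree, minus those of the separators. Components are joined by empty separators. Adding links never increases $H(G)$, and $G$ is an I-map exactly when $H(G)=H(V)$. Define $w$ by $H(A)=\sum_{S\subseteq A}w(S)$ for all $A\subseteq V$. Then, as in [6],

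$$H(G)=\sum_{S\text{ a clique of }G}w(S), \tag{1}$$

because the maximal cliques containing a clique $S$ form a subtree, which has one more node than it has edges.

**Definition 1 (Move)** *Let $G$ be chordal, $L$ a nonempty set of links missing from $G$, and $V(L)$ the set of their ends. Then $L$ is a* **move** *of $G$ if $G+L$ is chordal and $V(L)$ is a clique of $G+L$. It is an* **$i$-move** *if $|L|=i$. It is* **improving** *if its decrement $H(G)-H(G+L)$ exceeds a given threshold $\delta\ge0$.*

These are the additions allowed in [3]. The $i$-link-only search $lookahead(i)$ makes repeated *passes*. Each pass tests every set of $i$ missing links and adopts an improving $i$-move of largest decrement, with ties broken by a fixed order. The search stops when there is no such move. One test is a *step*.

ML starts with the empty graph and $i=1$. It calls $lookahead(i)$, resets $i$ to 1 if $i>1$ and the graph has changed, and otherwise increases $i$. It halts when $i>k$.

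**Definition 2 (Schedule)** *A* **schedule** *is any rule, possibly adaptive, that starts with the empty graph and makes finitely many calls $lookahead(i)$ with $i\le k$. It is* **exhaustive** *if, for every distribution and threshold, its final graph has no improving move of at most $k$ links.*

ML is exhaustive, and this is the halting guarantee we ask a schedule to keep. (A bound on colored links alone does not ensure that ML finds an I-map; see Section 5.4.) Our upper bounds hold for every distribution, including an empirical one. In our lower bounds the search is given exact entropies.

**Lemma 3** *If $L$ is a move of $G$, then $|V(L)|\le|L|+1$. The vertices of $V(L)$ and their common neighbors form a clique $Q(L)$ of $G+L$, the only maximal clique containing $V(L)$.*

Proof:

If links $uv$ and $xy$ lay in different components of $(V(L),L)$, then $u,x,v,y$ would be a chordless cycle of $G$. Hence $(V(L),L)$ is connected. Two common neighbors outside $V(L)$ must be adjacent, or they would form a chordless cycle of $G$ with the ends of a link of $L$. □

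## 3 THE LEARNING ALGORITHM

A move that contains an improving move is itself improving. A search can therefore often learn a small set of links by *padding* it to a larger move.

Consider the music-box model of [3] at the point where ML backtracks to learn $(ball1,ball2)$. Every other variable is adjacent to both balls or to neither, so no 2-move contains this link. It is, however, part of the 3-move that also joins both balls to the isolated variable $John$. Thus the single link search is needed here when $k=2$. When $k=3$ it can be avoided, at the price of two extra links.

The schedule HL (for "half the levels") relies on padding. It exhausts the levels above $k/2$, and only then tries level $k/2$. It uses a lower level only to finish a graph that is almost complete.

```
Algorithm HL
Input: A distribution over V, a maximum number k of lookahead links.
begin
1   G := the empty graph on V;
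2   repeat
3      repeat
4         for i := floor(k/2)+1 to k do lookahead(i);
5      until line 4 left G unchanged, or k = 2;
6      if k is even then lookahead(k/2);
7   until line 6 left G unchanged;
8   s := the number of links missing from G;
9   if 0 < s < k/2 then lookahead(s);
10  return G;
end
```

For $k=2$, line 4 is a single call and needs no repetition. In all cases, there is no improving $i$-move with $k/2<i\le k$ when line 6 is reached.

## 4 PROPERTY

Which moves cannot be padded? Call a move of at most $k$ links *rigid* if no other move of at most $k$ links contains it. Call a move $L$ *closing* if $\Gamma[v]=Q(L)$ in $G+L$ for every $v\in V(L)$.

**Lemma 4** *Let $L$ be a rigid move of $G$. If $|L|<k/2$, then $G+L$ is the complete graph. If $|L|=k/2$, then $L$ is closing.*

Proof:

Both conclusions hold if $G+L$ is complete, so suppose it is not. Put $C=V(L)$ and $Q=Q(L)$. Let $Q'$ be a neighbor of $Q$ in a junction tree of $G+L$. If $L$ is not closing, some vertex of $C$ lies in a second maximal clique, and we choose $Q'$ to contain that vertex.

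Take $x\in Q'\setminus Q$. By Lemma 3, some link between $x$ and $C$ is missing. Let $L'$ consist of $L$ and all such links. Insert the node $(Q\cap Q')\cup C\cup\{x\}$ between $Q$ and $Q'$, as in the connect operation of Green and Thomas [2]. This gives a tree decomposition of $G+L'$ into cliques, so $G+L'$ is chordal. Since $V(L')=C\cup\{x\}$, the set $L'$ is a move of $G$.

Rigidity gives $k<|L'|\le|L|+|C|\le2|L|+1$, so $|L|\ge k/2$. If $L$ is not closing, then $x$ already has a neighbor in $C$, and $k<|L'|\le2|L|$. □

A search may adopt quadratically many moves, but few of them can be closing.

**Lemma 5** *Any sequence of moves on $N$ vertices contains at most $N-1$ closing moves.*

Proof:

We keep a list of cliques of the current graph that covers $V$, starting with the $N$ singletons. Let $L$ be a closing move and $uv\in L$. Choose a listed clique containing $u$ and one containing $v$. They differ, because $u$ and $v$ were not adjacent. Both lie in $Q(L)$, because $\Gamma[u]=\Gamma[v]=Q(L)$ after the move. Replace the two by $Q(L)$. The list still covers $V$ and is shorter by one. □

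**Theorem 6** *HL is exhaustive. It calls $lookahead(j)$ at most once if $j<k/2$, at most $N$ times if $j=k/2$ or $k=2$, and at most $N^2/k+N$ times otherwise.*

Proof:

At line 8 there is no improving $i$-move with $k/2\le i\le k$. Suppose a smaller improving move exists, and extend it to a rigid move $L$. Then $L$ is improving, so $|L|<k/2$. By Lemma 4, $L$ consists of all missing links. Line 9 adopts it, and no move remains. Hence HL is exhaustive.

If line 6 changes the graph, its first move is rigid, since any larger move containing it would be improving. That move is closing by Lemma 4. By Lemma 5, the outer loop therefore runs at most $N$ times. This proves the bounds for $j=k/2$ and for $k=2$.

An execution of line 4 that changes the graph adds more than $k/2$ links, so there are at most $N^2/k$ of them. Each iteration of the outer loop has at most one other execution. Levels below $k/2$ are called only in line 9. □

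The same argument applies to ML when $k=2$. Every backtrack except possibly the last begins with a closing move, so ML backtracks at most $N$ times.

## 5 MODELS THAT FORCE BACKTRACKING

Can a better schedule make fewer calls? To rule this out, we construct models in which exactly one improving move is available at each moment. The moves must resist padding, and each must be unlocked by its predecessor.

### 5.1 Scripts

**Definition 7 (Script)** *Let $G_0$ be empty, let $L_t$ be a move of $G_{t-1}$, and put $G_t=G_{t-1}+L_t$. Let $S_t$ be the clique $Q(L_t)$ of $G_t$. The sequence $L_1,\dots,L_m$ is a* **script** *if the following conditions hold:*

(C1) *Each $L_t$ is rigid.*

(C2) *If $t>1$ and $|L_t|=k$, then $S_t$ contains a link of $L_{t-1}$.*

(C3) *If $t>1$ and $|L_t|<k$, then $S_t\supseteq S_{t-1}$.*

A $k$-move is always rigid. To verify (C2), it suffices to find any clique of $G_t$ containing $V(L_t)$ and a link of $L_{t-1}$.

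We realize a script by noisy parities, a device also used in [6, 9]. The *parity model* of distinct sets $S_1,\dots,S_m$, each of size at least two, has an independent block of bits for each $S_t$, one bit for each $v\in S_t$. A block has even parity with probability $3/4$ and is uniform given its parity. The variable $v$ is the tuple of all its bits.

This distribution is strictly positive. Every proper subset of a block is uniform, so

$$H(A)=\sum_{v\in A}H(v)-\gamma\,|\{t:S_t\subseteq A\}|, \tag{2}$$

where $\gamma=\frac34\log_23-1>0.18$. By (1), each $S_t$ that is a clique of $G$ lowers $H(G)$ by $\gamma$. Thus, for $0\le\delta<\gamma$, a move is improving exactly when it turns some $S_t$ into a clique. A chordal graph is an I-map exactly when all the $S_t$ are cliques.

By (2), each $S_t$ is collectively dependent, and two variables are marginally independent unless they form one of the sets. In our scripts all the $S_t$ have size at least three, except $S_1$ when $k=2$. Apart from that pair they are therefore PI submodels, and (C3) makes the embedding recursive.

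**Lemma 8** *In the parity model of a script, with $0\le\delta<\gamma$, the only improving move of $G_{t-1}$ with at most $k$ links is $L_t$. The graph $G_m$ is the minimal I-map, and no earlier $G_t$ is an I-map.*

Proof:

The set $S_s$ is a clique of $G_{t-1}$ exactly when $s<t$, so $L_t$ is improving. Let $L$ be any improving move with $|L|\le k$. Take the least $s\ge t$ such that $S_s$ is a clique of $G_{t-1}+L$.

Suppose $s>t$. If $|L_s|=k$, then by (C2) $L$ contains $L_s$ and a link of $L_{s-1}$, which is too many links. If $|L_s|<k$, then (C3) contradicts the choice of $s$. Hence $s=t$ and $L\supseteq L_t$. By (C1), $L=L_t$.

The links of $G_m$ are exactly the pairs lying in some $S_t$. By (2), these are the pairs that are dependent given all other variables. This gives the remaining claims. □

### 5.2 Building blocks

We first need ways to build cliques with moves of exactly $k$ links. Chordality will always follow from this fact:

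(F) *A chordal graph stays chordal when we add a clique of new vertices whose sets of old neighbors are nested subsets of one clique.*

Indeed, the new vertices can be eliminated in increasing order of those sets.

A vertex is *fresh* if it is isolated. A clique is *active* if it contains a link of the last move. An active clique has active subcliques of all smaller sizes down to two.

A *star* from $x$ to $W$ is the move joining $x$ to each vertex of $W$. To *sweep* $x$ over a subset of a clique $K$ is to join $x$ to it by successive stars of $k$ links. Every star after the first satisfies (C2), since $x$ and its neighbors in $K$ form a clique. When $x$ is fresh and $K$ is active, we let the first star cover both ends of a link of the last move, so that it satisfies (C2) too.

**Lemma 9** *For every $q$, some script uses $O(kq)$ vertices and ends with an active clique of size at least $q$.*

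Proof:

Start with $K=\emptyset$. While $|K|<k$, take the largest $b$ with $b|K|+\binom b2\le k$, and enlarge the clique $K$ by $b$ fresh vertices in one move. A larger move would involve a further fresh vertex and have more than $k$ links, so (C1) holds. The sets $S_t$ increase, so (C2) and (C3) hold.

Now let $K=\{a_1,\dots,a_n\}$, where $n\ge k$ and $a_1a_2$ belongs to the last move. Choose $0\le s<k$ such that $k$ divides $n+s$. For $i=0,\dots,s$, make a star from a fresh vertex $y_i$ to
$$\{y_0,\dots,y_{i-1},a_1,\dots,a_{k-i}\}.$$
Then sweep $y_s$ over the other $n+s-k$ vertices of $K$, in index order.

Fact (F) applies to the vertices $y_i$. Condition (C2) is met by $a_1a_2$ for $y_0$, by $y_{i-1}a_1$ for $y_i$, and by $y_sa_1$ for the sweep. Now $K\cup\{y_s\}$ is a larger active clique, and we repeat. □

A sweep changes a degree by a multiple of $k$. The following operation handles remainders. Suppose $x$ has a set $A$ of at least $k^2$ neighbors in a clique $K$, and at least $r$ non-neighbors in $K$, where $1\le r\le k$. Suppose also that the last move contains a link $xa_0$ with $a_0\in A$. A *transfer* of $r$ links, with a fresh *helper* $z$, consists of these $k$-moves:

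1. Join $z$ to $x$ and to $k-1$ vertices of $A$, including $a_0$.
2. Repeat $r$ times: in one move, join both $x$ and $z$ to a vertex of $K$ not yet adjacent to $x$, and join $z$ to $k-2$ further vertices of $A$.

Throughout, $\Gamma[z]$ is a clique containing the current move and a link of the previous one, so (C2) holds. In our uses, all neighbors of $x$ outside $K$ are helpers. Chordality follows by applying (F) to $x$ and then to each helper.

After the transfer, $x$ has $r$ more neighbors in $K$, and the last move links both $x$ and $z$ to $K$. Moreover,

$$\deg z=k+r(k-1)\le k^2,\qquad \deg z\equiv-r\pmod k. \tag{3}$$

**Lemma 10** *Let $B$ be an active clique with $|B|\ge k^2+k$, and let $T$ be a set of $2k$ fresh vertices. The script can be extended by $k$-moves inside $B\cup T$ so that $\Gamma[x]=B\cup T$ for all $x\in T$. The last move is a star from a vertex of $T$ into $B$.*

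Proof:

Write $T=\{x_1,\dots,x_{2k}\}$. We join each $x_i$ in turn to all of $B_i=B\cup\{x_1,\dots,x_{i-1}\}$.

For $i<2k$, sweep $x_i$ until it has between 1 and $k$ non-neighbors in $B_i$. It then has at least $k^2$ neighbors there. Add the remaining links by a transfer with helper $x_{i+1}$. This leaves $x_{i+1}$ with at most $k^2$ neighbors, all in $B_{i+1}$, and with a link of the last move. So (C2) holds at the start of its turn.

The total number of links to be added is $2k|B|+k(2k-1)$, a multiple of $k$. Hence the number missing when $x_{2k}$ begins its turn is also a multiple of $k$. At least $|B|-k^2\ge k$ of them lead to $B$. Finish with a sweep whose last star goes into $B$. □

### 5.3 The lower bound

**Theorem 11** *Fix $k\ge2$ and $k/2\le j\le k$. For all large $N$ there is a strictly positive PI model on $N$ variables with the following properties, for exact entropies and every threshold $0\le\delta\le0.18$. Every exhaustive schedule, including ML, returns its minimal I-map. Every schedule that returns an I-map calls $lookahead(j)$ at least*

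*(a) $N^2/(4k)-O(N)$ times, if $j>k/2$ and $k\ge3$;*

*(b) $N-O(\log N)$ times, if $j=k/2$ or $k=2$.*

Proof:

For $j<k$, we construct a script with the stated number of $j$-moves, each immediately preceded by a $k$-move. By Lemma 8, every schedule follows the script. It must reach the end if it is exhaustive or returns an I-map. It then needs a separate call of $lookahead(j)$, and one of $lookahead(k)$, for each of these pairs of moves. The case $j=k$ thus follows from the case $j=k-1$.

Each script starts with Lemma 9. At its end, every unused vertex is attached by a star to an active clique of size $k$, so that $G_m$ is connected.

**(a) Let $k/2<j<k$.** We proceed in rounds. A round starts with an active clique $K$ whose size is a multiple of $k$, initially $k^2+2k$. Choose an active $B\subset K$ of size $k^2+k$, and put $D=K\setminus B$. Apply Lemma 10 to $B$, obtaining $T$. We now join $T$ to $D$. The neighborhoods of the vertices of $T$ in $K$ will stay nested, so (F) applies.

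First sweep $k-j$ vertices of $T$ over $D$, one after another. Begin with the center of the last star, whose links into $B$ give (C2). Let each later sweep begin with the $k$ vertices on which the previous one ended. These vertices and the two centers form a clique, which again gives (C2).

Let $T'$ be the other $k+j$ vertices of $T$. Go through the vertices $u\in D$, beginning with one covered by the last star. For each $u$, choose a set $W_u\subset T'$ of size $j$, disjoint from the set chosen for the previous vertex. Make two moves:

1. the star from $u$ to $T'\setminus W_u$, which has $k$ links;
2. the star from $u$ to $W_u$, which has $j$ links.

The vertices of the first star, together with the center of the previous star, form a clique containing a link of that previous star. So (C2) holds.

For the second star, $S_t$ consists of $B$, $T$ and the vertices of $D$ treated so far, including $u$. No vertex of $T'$ has a neighbor outside $S_t$. Since $S_{t-1}$ is a clique meeting $T'$, (C3) holds. A larger move would have to involve a vertex outside $S_t$ and join it to all of $W_u$. It would have at least $2j>k$ links, so (C1) holds.

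The round contains $|D|$ moves of $j$ links and ends with the active clique $K\cup T$. There is room for $R=N/(2k)-O(1)$ rounds. The number of these $j$-moves is
$$\sum_{i=0}^{R-1}(k+2ki)=kR^2=\frac{N^2}{4k}-O(N).$$

**(b) Let $j=k/2$.** We let almost every vertex finish joining a large clique by a closing move. Transfers give the vertices the right degrees modulo $k$ in advance.

A round starts with an active clique $K$ whose size is a multiple of $k$, initially $6k^2$. Let $p$ be the largest multiple of $2k$ with $kp\le|K|-k^2$. For $i=1,\dots,p$, choose $r_i\in\{1,\dots,k\}$ with $r_i\equiv j-i\pmod k$. Each value occurs $p/k$ times, and $p/k$ is even. Hence $\sum r_i$ is a multiple of $k$. It is at most $|K|-k^2$.

Sweep a fresh vertex $x$ over $|K|-\sum r_i$ vertices of $K$. Join it to the rest by transfers of $r_1,\dots,r_p$ links, with helpers $z_1,\dots,z_p$. Now $B=K\cup\{x\}$ is an active clique containing all neighbors of the helpers. Apply Lemma 10 to $B$, obtaining $T$.

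For $i=1,\dots,p$, we join $z_i$ to all of the active clique
$$K_i=B\cup T\cup\{z_1,\dots,z_{i-1}\}.$$
Since $|K_i|\equiv i\pmod k$, equation (3) shows that the number of non-neighbors of $z_i$ in $K_i$ is congruent to $i+r_i\equiv j$. They include all of $T$.

Let $e$ be a link of the last move, and choose $W\subset T$ of size $j$ avoiding its ends. Sweep $z_i$ over its non-neighbors in $K_i\setminus W$. Choose the first star so that $z_i$ is then adjacent to both ends of $e$, which gives (C2). Finally, make the star from $z_i$ to $W$. Throughout, $\Gamma[z_i]$ is a clique, so (F) applies.

For the final star, $S_t=\Gamma[z_i]\supseteq S_{t-1}$, which is (C3). No vertex outside $S_t$ has a neighbor in $W\cup\{z_i\}$. A larger move would therefore have at least $j+(j+1)>k$ links, which gives (C1).

The round uses $p+2k+1$ fresh vertices and contains $p$ moves of $j$ links. Dropping one vertex from its final clique leaves an active clique of size $|K|+p+2k$ for the next round. Since $p>|K|/k-3k\ge|K|/(2k)$, the size grows geometrically and there are $O(\log N)$ rounds. In the last round we lower $p$ to the largest multiple of $2k$ that fits the remaining vertices. Thus all but $O(\log N)$ vertices contribute a $j$-move. □

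### 5.4 Scope of the bounds

The models above have large cliques. If cliques are limited to size $\eta\le N$, with $\eta$ above a constant depending on $k$, we can pass to an active subclique before each round of (a). The construction then forces $\Omega(N\eta)$ calls.

Our submodels need at most $k$ *new* links each, but may have many colored links. Theorem 5 of [3] assumes at most $k$ colored links per embedded submodel. For each fixed $0<\delta\le0.18$, our lower bounds hold in that class too. Reserve a vertex $v$ to be attached by the last star. Add a weakly biased block on every link of $G_m-v$, with total information below $\delta$. The improving moves and the minimal I-map do not change. Marginally dependent pairs now connect $V\setminus\{v\}$, so every embedded PI submodel contains $v$. The only one is $S_m$, which has $k$ colored links.

That assumption does not by itself ensure that ML finds an I-map, contrary to the cited theorem. This is why Definition 2 uses the halting guarantee. Take the parity model of the links of a cycle $1,\dots,n$ and of one triple $\{1,2,v\}$, with $\delta<\gamma$. The triple is the only embedded PI submodel, and it has two colored links. The first call of ML learns $n-1$ links of the cycle. Two blocks remain, so ML adds at most $2k$ more links. A chordal I-map needs at least $n-3$ chords, so ML fails when $n>2k+3$.

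## 6 COMPLEXITY ANALYSIS

We now allow an algorithm to choose individual steps. A step tests a set of at most $k$ links at the current graph. It reports whether the set is a move and, if so, its decrement. A *stepwise search* is any algorithm, possibly randomized, that starts with the empty graph, sees the distribution only through steps, and adds only sets that a step has reported to be improving.

The next lemma extends to multiple links the locality used for single links in [1, 5].

**Lemma 12** *Let $M$ be a move of $G$, and let $L$ be a move of $G+M$ with $V(L)\cap V(M)=\emptyset$. Then $L$ is a move of $G$, with the same decrement.*

Proof:

The set $V(L)$ is a clique of $G+L$. Suppose $G+L$ has a chordless cycle of length at least four. The cycle uses some $uv\in L$. In the chordal graph $G+M+L$, this link forms a triangle with another vertex of the cycle. No link of $M$ meets $u$ or $v$, so the triangle lies in $G+L$, a contradiction.

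No clique of $G+M+L$ contains both a link $uv\in L$ and a link $xy\in M$, since $u,x,v,y$ would be a chordless cycle of $G$. Hence $L$ creates the same cliques in $G$ and in $G+M$. By (1), the decrements agree. □

**Theorem 13** *Fix $k\ge2$.*

*(a) Steps can be deleted from ML, leaving $O(N^{k+2})$, so that it adopts the same sequence of moves on every input.*

*(b) Let $0\le\delta\le0.18$. A stepwise search that returns an I-map whenever ML does must take $\Omega(N^{k+2})$ steps in expectation on some strictly positive PI model.*

Proof:

**(a)** Call $L$ a *candidate* if $|V(L)|\le k+1$ and $L$ consists of all missing links in $V(L)$. By Lemma 3, every move of at most $k$ links is a candidate. We record the result of each step, and erase the record of $L$ when an adopted move meets $V(L)$.

In a pass of $lookahead(i)$, first test the $i$-link candidates that have no record. Then go through the $i$-link candidates recorded as improving, best first, breaking ties as ML does. Retest each one unless it was tested in this pass. Adopt the first that is still a move, and record the earlier ones as non-moves.

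By repeated use of Lemma 12, a current move that has a record is recorded as a move, with its current decrement. So the pass has the same outcome as in ML, and it uses only steps that ML takes.

Each vertex set carries at most one candidate at a time. Apart from retests, it is tested at most once initially and once after each adopted move that meets it. There are $O(N^{k+1})$ vertex sets of size at most $k+1$, and each of the $O(N^2)$ adopted moves meets $O(N^k)$ of them. Each retest leads to an adoption or cancels a record of improvement, so retests at most double the count.

**(b)** We draw a script at random. Use the rounds of Theorem 11(a), but sweep all $2k$ vertices of $T$ over $D$, so that the rounds contain only $k$-moves. This works for every $k\ge2$. In each sweep, choose every star after the first uniformly among the $k$-subsets of the vertices of $D$ that remain. Make all other choices by a fixed rule from the earlier moves.

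By Lemma 8, ML returns an I-map of the parity model. The search must therefore test $L_t$ at $G_{t-1}$ for every $t$. At that graph $L_t$ has decrement $\gamma$, and every other move of at most $k$ links has decrement zero. The answers received before reaching $G_{t-1}$ thus depend on the model only through $L_1,\dots,L_{t-1}$.

Suppose $L_t$ is drawn when $d$ vertices remain. Given the past, it is uniform among $\binom dk$ stars, and a failed step excludes at most one of them. Finding it takes at least $\frac12\binom dk$ steps in expectation.

In each of $\Omega(N)$ rounds we have $|D|\ge N/2$, and such a round has $\Omega(N)$ random stars with $d\ge N/4$. The expected total is $\Omega(N^2\cdot N^k)$. Some fixed script attains at least this average. □

## 7 CONCLUSION

We have determined how much backtracking a $k$-link search needs in order to keep the halting guarantee of ML. Levels below $k/2$ can be dropped, except for one final call. Level $k/2$ may be needed almost once per variable, and is never needed more often. For $k\ge3$, every higher level may be needed quadratically often, however the calls are arranged. The number of steps can be reduced from $O(N^{2k+2})$ to $O(N^{k+2})$ with no change in output, and no stepwise search that matches ML achieves a smaller exponent.

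These bounds concern the moves of ML, whose new links lie in one clique. Without that condition, any chordal extension can be padded one link at a time [4], so one $k$-link-only search and one final call would be exhaustive. Repeated backtracking is thus the price of confining each move to a clique.
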